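\documentclass[10pt,oneside]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title[Lower bounds for voter bloc criteria]{Lower bounds for voter bloc criteria under transferable vote methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graham-Squire, Jones, and McCune showed that under two versions of single transferable vote (STV), the committee can change when we delete ballots that rank only losers (a violation of ILVB) or only winners who keep their seats (a violation of IWVB$^*$). We bound how much a redesign of STV can help. Take any deterministic method for $k\ge2$ seats and at least $k^3+k^2+k$ candidates which never reads a ballot past its first undecided candidate and which satisfies Droop proportionality for solid coalitions. It has an ILVB violation in which at least $k-1$ seats change. If $k\ge6$ and the method satisfies Woodall's plurality criterion, it also has an IWVB$^*$ violation in which at least $\lfloor (k-2)/4\rfloor$ seats change. We then find the exact cost of ILVB for deterministic methods which satisfy later-no-help and later-no-harm and elect every candidate with more than $1/(k+1)$ of the first-place votes. The best possible vote threshold for guaranteeing $\ell$ seats to a slate of $t$ candidates with at least $k+1-\ell$ rivals is $t/(t+k+1-\ell)$, and Phragm\'en's ordered method attains it.
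\end{abstract}

\maketitle

\section{Introduction}

This article asks whether single transferable vote (STV) can be repaired so that it ignores irrelevant blocs of voters. The question comes from an election reported by Graham-Squire, Jones, and McCune \cite{GJM}. In 2012, a ward of East Ayrshire filled three seats by STV. Had twenty supporters of the weakest candidate, who ranked nobody else, stayed at home, a seat would have passed between two other parties. Suppose that an electoral commission wants to prevent such outcomes. It is willing to change the way the quota is updated, the way surpluses are shared, and the order in which candidates are eliminated. It insists only on the two promises which STV makes to voters: a large enough group is represented even if it splits its first preferences among several candidates, and a voter's later preferences are not consulted until the earlier ones have been settled. We show that the commission cannot succeed, and we determine how much of the first promise it must give up to keep the second.

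The relevant fairness criteria were introduced in \cite{GJM}. \emph{Independence of losing voter blocs} (ILVB) concerns the removal of ballots ranking only losers, and \emph{independence of winning voter blocs} (IWVB), together with its weaker form IWVB$^*$, concerns ballots ranking only winners. For Scottish STV and Meek STV with $k$ seats, it is shown in \cite{GJM} that an ILVB violation can replace all $k$ winners and an IWVB$^*$ violation can replace $k-1$. The authors conjectured that proportionality for solid coalitions (PSC) \cite{D84} is incompatible with ILVB and with IWVB. Aziz, Lederer, Peters, Peters, and Ritossa \cite{ALPPR} refuted the ILVB part of the conjecture with their Solid Coalition Refinement rule, and attributed the failure of earlier methods to the dependence of those methods on a quota. Hyman \cite{H25} similarly traces other paradoxes of STV to its quota. However, Solid Coalition Refinement inspects whole ballots from the start. These results leave open whether some method that reads ballots as STV does can satisfy the criteria, or at least confine their violations to a few seats.

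The second promise is usually formalized by Woodall's \emph{later-no-harm} and \emph{later-no-help} criteria \cite{W94}; see \cite{LJ26} for a recent multiwinner study. The closest precedents for our arguments are Woodall's single-seat impossibility theorems \cite{W87,W97}, which use short chains of profiles to set these criteria against majority rule and forms of monotonicity. Our worst-case examples exploit a familiar weakness of STV, the early elimination of a candidate whose support is hidden in later preferences (see \cite{D84,T95} for discussions of STV's eliminations). To measure proportionality we use vote thresholds in the manner of Janson \cite{J18}, who computed them for many individual methods.

Our results apply to whole classes of deterministic methods. We call a method a \emph{count} if it never reads a ballot past the first undecided candidate. Given order $k^3$ candidates, every count satisfying Droop PSC has an ILVB violation which changes at least $k-1$ seats. Thus no such redesign of STV improves the worst case in \cite{GJM} by more than one seat. If the count also satisfies the plurality criterion and $k\ge6$, it has an IWVB$^*$ violation which changes at least $\lfloor(k-2)/4\rfloor$ seats. The restriction on reading is responsible for both bounds, since without it one method satisfies Droop PSC, the plurality criterion, ILVB, and IWVB$^*$.

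We then leave counts aside and assume only axioms. With at least $k+2$ candidates, the conjectured incompatibility of ILVB and Droop PSC does hold for methods satisfying later-no-help. Suppose next that a method satisfies ILVB, later-no-help, and later-no-harm, and elects anyone with more than $1/(k+1)$ of the first-place votes. Then a slate of $t$ candidates facing enough rivals needs a share $t/(t+k+1-\ell)$ of the vote to be sure of $\ell$ seats. This is best possible, as Phragm\'en's ordered method attains it for all $t$ and $\ell$ at once. In a three-seat ward, for example, the share which guarantees a seat to a party with two candidates must rise from 25\% to 40\%.

Section \ref{prelim} defines the methods and criteria. Section \ref{worst_case} contains the worst-case bounds for counts, Section \ref{proportionality} determines the cost of ILVB in proportionality, and Section \ref{conclusion} lists what remains open.

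\section{Preliminaries}\label{prelim}

Fix a number of seats $k\ge1$ and a set of $m>k$ candidates. A \emph{ballot} is a strict ranking of a nonempty set of candidates, and a \emph{bullet vote} ranks just one. A \emph{profile} $P$ is a finite nonempty multiset of ballots. We write $V$ for the number of ballots and $v(C)$ for the number which rank $C$ first. A \emph{voting method} assigns to every profile a set $W(P)$ of $k$ winners, and the other candidates are losers. Methods are therefore deterministic, and tie-breaking is part of the method. We do not assume that candidates are treated symmetrically.

For a nonempty set $U$ of candidates, $P|U$ denotes the profile obtained by cutting each ballot off just after its first member of $U$. Ballots which rank no member of $U$ are unchanged. We write $P|C$ for $P|\{C\}$.

\subsection{Multiwinner Voting Methods}

The following definition retains only the way in which STV reads ballots. The view of STV as a protocol which asks for a further preference only when one is needed appears in \cite{CS05}.

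\begin{definition}
A \textbf{count} is a voting method which can be carried out in $m$ rounds as follows. Initially every candidate is \emph{continuing}. In each round, the procedure is shown every ballot down to and including its first continuing candidate, or the whole ballot if it has none. Using only what it has been shown so far, it declares one continuing candidate either \emph{elected} or \emph{eliminated}. That candidate stops being continuing, and the declaration is final.
\end{definition}

A count may use any quota, weights, and elimination order, and any amount of computation. Scottish STV and Meek STV are counts once their tie-breaking lots are fixed. So is the next method, which is described in detail in \cite{J16}.\\

\textbf{Phragm\'en's Ordered Method}. Each candidate has an account, initially empty. Starting at time $0$, each ballot pays at rate $1$ into the account of its highest-ranked unelected candidate, and is idle if it has none. A candidate whose account reaches $1$ is elected, and candidates who reach $1$ together are elected in a fixed order. The first $k$ candidates elected are the winners, and the rest are then eliminated. If fewer than $k$ candidates appear on the ballots, the spare seats are filled in the fixed order.

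\subsection{Proportionality and Later Preferences}

A \emph{slate} is a nonempty set $T$ of candidates. A ballot is \emph{solid} for $T$ if its first $|T|$ names are the members of $T$ in some order, and $N(T)$ denotes the number of such ballots. The criteria below are taken from Woodall \cite{W94}, except that we give a separate name to the simplest case of PSC.

\begin{definition}
A voting method satisfies
\begin{itemize}
\item \textbf{Droop PSC} if $|W(P)\cap T|\ge\ell$ whenever $1\le \ell\le|T|$ and $N(T)>\ell V/(k+1)$;
\item the \textbf{quota criterion} if $C$ wins whenever $v(C)>V/(k+1)$;
\item the \textbf{plurality criterion} if $C$ wins whenever some winner is ranked on fewer than $v(C)$ ballots in all;
\item \textbf{later-no-harm} if appending names to ballots which already rank $C$ never turns $C$ from a winner into a loser;
\item \textbf{later-no-help} if doing so never turns $C$ from a loser into a winner.
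\end{itemize}
\end{definition}

Under later-no-help, a winner $C$ of $P$ also wins in $P|C$, and later-no-harm gives the converse. The only property of counts that we need is a stronger form of these two statements.

\begin{prop}\label{blind}
If $P|U=Q|U$, then a count makes the same declarations on $P$ and $Q$, up to and including the first declaration about a member of $U$. In particular, every count satisfies later-no-harm and later-no-help.
\end{prop}

\begin{proof}
While all members of $U$ are continuing, no ballot is shown past its first member of $U$. By induction on the rounds, the count is shown the same information in both profiles and makes the same declarations. For the second statement, note that appending names to ballots which rank $C$ does not change $P|C$.
\end{proof}

\subsection{Losing and Winning Voter Bloc Criteria}

We use two of the criteria from \cite{GJM}.

\begin{definition}
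A voting method satisfies \textbf{ILVB} if $W(P')=W(P)$ whenever $P'$ is obtained by deleting from $P$ some ballots which rank no member of $W(P)$.
\end{definition}

\begin{definition}
A voting method satisfies \textbf{IWVB}$^*$ if $W(P')=W(P)$ whenever $P'$ is obtained by deleting from $P$ some ballots which rank only members of a set $\mathcal W\subsetneq W(P)$, and $\mathcal W\subseteq W(P')$.
\end{definition}

The third criterion, IWVB, requires the winners outside $\mathcal W$ to keep their seats whether or not the members of $\mathcal W$ do. Every violation of IWVB$^*$ is thus a violation of IWVB. In all of our lower bounds, the only ballots deleted are bullet votes.

\begin{example}\label{first_example}
Let $k=3$ and consider Table \ref{first_ex}. Under Scottish STV nobody reaches the quota of 29, so $A$ is eliminated, then $B$, and the winners are $C_1$, $C_2$, and $C_3$. If we delete the two bullet votes for the loser $B$, then $B$ is eliminated first, $A$ collects 39 votes, and $A$ takes the seat of $C_1$. This violates ILVB. Phragm\'en's ordered method elects $C_1$, $C_2$, and $C_3$ in both elections. It avoids the violation because it never transfers a loser's votes, and consequently the 39 voters who rank $A$ go unrepresented.

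\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c|c}
20&19&2&23&24&25\\
\hline\hline
$A$&$B$&$B$&$C_1$&$C_2$&$C_3$\\
\hline
&$A$&&&&
\end{tabular}
\caption{A profile on which Scottish STV violates ILVB. Each column gives a ballot and the number of voters who cast it.}
\label{first_ex}
\end{table}
\end{example}

\section{Worst Case Analyses}\label{worst_case}

In this section we show that large violations occur under every proportional count. Example \ref{first_example} and the examples in \cite{GJM} rely on a known elimination order, which an arbitrary count does not provide. We use the following idea in its place. While support is widely scattered, a count cannot safely elect anyone, because the unread preferences might form a solid coalition entitled to every seat. It must therefore begin by eliminating candidates, and we can place those candidates in the unread part of other ballots.

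\begin{prop}\label{worst_ILVB}
(ILVB - all counts) Let $k\ge2$ and $m\ge k^3+k^2+k$. For every count satisfying Droop PSC, there is a profile $P$ such that deleting some bullet votes for losers gives a profile $P'$ with $|W(P)\cap W(P')|\le1$.
\end{prop}

\begin{proof}
Let $a=k^2+1$. For a ballot $\sigma$, let $P_\sigma$ consist of a bloc of $a$ copies of $\sigma$ together with one bullet vote for each of the $m$ candidates. We construct ballots $\sigma_0,\dots,\sigma_{k-1}$ such that $\sigma_i$ ranks $i+1$ candidates and the first $i$ declarations on $P_{\sigma_i}$ are eliminations of candidates ranked on $\sigma_i$.

Any bullet vote serves as $\sigma_0$. Suppose we have $\sigma_i$, where $i\le k-2$, and run the count on $P_{\sigma_i}$. Let $H$ be the one candidate on $\sigma_i$ who is continuing after round $i$. Let $Y$ be the candidate declared in round $i+1$, and let $U$ be the set of $m-i-1$ candidates continuing after that round.

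Suppose $Y$ is elected. Form $Q$ by extending the single bullet vote of each member of $U$ to a ranking of $U$, leaving the bloc alone. Then $Q|U=P_{\sigma_i}|U$, so $Y$ is elected in $Q$ by Proposition \ref{blind}. In $Q$, at least $m-k+1>k(k^2+k)$ ballots are solid for $U$, and at most $a+i+1\le k^2+k$ are not. Hence $N(U)>kV/(k+1)$. Since $|U|\ge k$, Droop PSC gives all $k$ seats to $U$, which is impossible because $Y\notin U$.

Thus $Y$ is eliminated. If $Y\ne H$, form $\sigma_{i+1}$ by appending $Y$ to $\sigma_i$. If $Y=H$, append any member of $U$. In both cases $P_{\sigma_{i+1}}|H=P_{\sigma_i}|H$, and $H$ is not declared before round $i+1$. By Proposition \ref{blind} the first $i+1$ declarations are unchanged, and they all eliminate candidates on $\sigma_{i+1}$. This completes the construction.

Let $P=P_{\sigma_{k-1}}$ and let $T$ be the set of $k$ candidates on $\sigma_{k-1}$, at least $k-1$ of whom lose in $P$. Delete the bullet votes of all $m-k$ losers. The resulting profile $P'$ has $a+k$ ballots, of which $a$ are solid for $T$. Since $a>k^2$, we have $a>k(a+k)/(k+1)$, and so $W(P')=T$.
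\end{proof}

For IWVB$^*$ we use the bullet votes of winners to raise the quota. This prevents the count from electing certain other candidates until it has eliminated their running mates.

\begin{prop}\label{worst_IWVB}
(IWVB$^*$ - all counts) Let $k\ge6$ and $m\ge k^3$. For every count satisfying Droop PSC and the plurality criterion, there are a profile $P$ and a set $\mathcal W\subsetneq W(P)$ such that deleting some bullet votes for members of $\mathcal W$ gives a profile $P'$ with $\mathcal W\subseteq W(P')$ and
\[|W(P')\setminus W(P)|\ge\left\lfloor\frac{k-2}{4}\right\rfloor.\]
\end{prop}

\begin{proof}
Set
\[d=\left\lfloor\frac{k-2}{4}\right\rfloor,\qquad a=k^2,\qquad e=a+d,\qquad r=(2d+1)e-1-da.\]
Choose distinct candidates $A_1,\dots,A_d$ and $E_1,\dots,E_{k-2d}$, let $\mathcal W$ be the set of the $E_i$, and call all other candidates \emph{minor}. Since $r+k-d=(d+1)k^2+2d^2+k-1\le k^3$, we can choose distinct minor candidates $X_1,\dots,X_r$.

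Let $P_0$ be the profile in Table \ref{tab:winners} without its second row of preferences, so that every ballot is a bullet vote. There are $da+r=(2d+1)e-1$ ballots for candidates outside $\mathcal W$. Thus $V=(k+1)e-1$ and $e>V/(k+1)$. Only $k-d$ candidates are not minor, so some minor candidate wins in $P_0$. That candidate is ranked on at most one ballot, and so every $A_i$ wins in $P_0$ by the plurality criterion.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c|c|c|c|c}
$a$&$\dots$&$a$&$e$&$\dots$&$e$&$1$&$\dots$&$1$\\
\hline\hline
$A_1$&$\dots$&$A_d$&$E_1$&$\dots$&$E_{k-2d}$&$X_1$&$\dots$&$X_r$\\
\hline
$D_1$&$\dots$&$D_d$&&&&&&
\end{tabular}
\caption{The profile $P$ of Proposition \ref{worst_IWVB}. The $D_i$ are minor candidates whose identities depend on the count.}
\label{tab:winners}
\end{table}

We claim that on $P_0$, each of the first $d$ declarations about candidates outside $\mathcal W$ eliminates a minor candidate. If not, consider the first exception. It does not eliminate an $A_i$, so it elects some $Y\notin\mathcal W$. Let $U$ be the set of candidates outside $\mathcal W$ who are continuing after this declaration. Then $|U|\ge r-d\ge2d$, and the number of bullet votes for members of $U$ is at least
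\[(2d+1)e-1-(d-1)-a=2de.\]
Extend each of these ballots to a ranking of $U$. By Proposition \ref{blind}, $Y$ is still elected. But Droop PSC now elects $2d$ members of $U$ and all $k-2d$ members of $\mathcal W$, for a total of $k+1$ winners. This proves the claim.

Let $D_1,\dots,D_d$ be the minor candidates in the claim, and let $P$ be the full profile in Table \ref{tab:winners}. On $P_0$, all the $D_i$ are eliminated before any of $A_1,\dots,A_d$ is declared. By Proposition \ref{blind} with $U=\{A_1,\dots,A_d\}$, they are also eliminated on $P$. Droop PSC gives $\mathcal W\subseteq W(P)$.

Form $P'$ by deleting all but two of the bullet votes for each $E_i$. It has $V'=(2d+1)(a+d)-1+2(k-2d)$ ballots. Using $k\ge4d+2$ and $k\ge6$, we obtain
\[2V'=(4d+2)a+4d^2-6d-2+4k<(4d+2)a+\frac{k^2}{4}+4k<(4d+3)a\le(k+1)a.\]
Hence Droop PSC elects both members of each slate $\{A_i,D_i\}$ in $P'$, which leaves $k-2d$ seats. If some $E_i$ lost, then one of these seats would go to a minor candidate ranked on at most one ballot, contrary to the plurality criterion. Therefore $W(P')$ contains $\mathcal W$, as well as the $d$ candidates $D_i$ who lose in $P$.
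\end{proof}

Both proofs also work if PSC promises $\ell$ seats only when $N(T)\ge \ell q$ for the rounded quota $q=\lfloor V/(k+1)\rfloor+1$. It suffices to use $k(k+1)$ copies of every ballot throughout.

We conclude the section by showing that both propositions fail for methods which may read whole ballots. For ILVB this is known: by \cite[Theorem 6.2]{ALPPR}, Solid Coalition Refinement satisfies Droop PSC and ILVB on truncated ballots. To cover IWVB$^*$ as well, we refine a proposal of Bardal, Brill, McCune, and Peters \cite{BBMP}, which is to choose a committee minimizing the largest unmet claim of a solid coalition.

\begin{prop}\label{whole}
For all $m>k\ge1$, some voting method satisfies Droop PSC, the plurality criterion, ILVB, and IWVB$^*$.
\end{prop}

\begin{proof}
Let $M=2^{m(k+1)^2}$. Choose the committee $W$ which minimizes the cost
\[\sum_{T\not\subseteq W}M^{N(T)/(|T\cap W|+1)},\]
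breaking ties by a fixed order of committees. The exponents are fractions with denominator at most $k+1$, so unequal exponents differ by at least $1/(k+1)^2$. One term therefore exceeds any sum of fewer than $2^m$ terms with smaller exponents.

A committee meets the demands of Droop PSC exactly when all of its exponents are at most $V/(k+1)$. Such a committee exists by the result just quoted, and so the committee of least cost is one of them.

Suppose a winner $D$ is ranked on fewer than $v(C)$ ballots and $C$ loses. Replacing $D$ by $C$ removes the term $M^{v(C)}$ belonging to $T=\{C\}$. The only terms which can grow or appear belong to slates containing $D$, and their exponents are less than $v(C)$. The cost falls, a contradiction. This proves the plurality criterion.

Deleting ballots which rank only losers lowers $N(T)$ only for slates $T$ disjoint from $W$. If $N(T)$ falls from $x$ to $y$, the corresponding term for $W$ falls by $M^x-M^y$. The term for another committee falls by $0$ or by $M^{x/j}-M^{y/j}$ for some $j\ge1$. This is no larger, because $M^z-M^{z/j}$ is nondecreasing for $z\ge0$. Thus no committee overtakes $W$, and ILVB holds.

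Finally, deleting ballots which rank only members of $\mathcal W$ changes $N(T)$ only for $T\subseteq\mathcal W$. It leaves the cost of every committee containing $\mathcal W$ unchanged, and IWVB$^*$ follows.
\end{proof}

\section{Proportionality and Voter Bloc Criteria}\label{proportionality}

In this section we require ILVB and ask how much proportionality can be kept. Methods need not be counts. We first show that later-no-help alone restores the incompatibility conjectured in \cite{GJM}. The elections involved are small: for three seats they have five candidates and at most 40 voters.

\begin{prop}\label{impossible}
Let $k\ge1$ and $m\ge k+2$. No voting method satisfies later-no-help, Droop PSC, and ILVB.
\end{prop}

\begin{proof}
Suppose a method satisfies all three, and consider the top profile in Table \ref{tab:chain}. It has fewer than $(k+1)(2k+4)$ ballots, of which $2k+4$ are solid for $\{A,B\}$. Hence $A$ or $B$ wins, and after exchanging their names if necessary we may assume that $A$ does. Let $P$ be this profile cut after $A$. By later-no-help, $A\in W(P)$. Adding $k$ bullet votes for $B$ to $P$ gives the bottom profile $Q$, in which $v(B)=2k+2$.

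\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
$k+2$&$k+2$&$2k+3$&$\dots$&$2k+3$\\
\hline\hline
$A$&$B$&$C_1$&$\dots$&$C_k$\\
\hline
$B$&$A$&&&
\end{tabular}

\vspace{.1in}

\begin{tabular}{c|c|c|c|c|c}
$k+2$&$k+2$&$k$&$2k+3$&$\dots$&$2k+3$\\
\hline\hline
$A$&$B$&$B$&$C_1$&$\dots$&$C_k$\\
\hline
&$A$&&&&
\end{tabular}
\caption{The starting profile (top) and the profile $Q$ (bottom) of Proposition \ref{impossible}.}
\label{tab:chain}
\end{table}

Suppose $B$ loses in $Q$. By ILVB, $W(Q)=W(P)$. This committee contains $A$, so some $C_i$ loses. Delete the bullet votes for $C_i$. By ILVB, $B$ still loses. But the number of remaining ballots is $2k^2+4k+1<(k+1)(2k+2)$, so Droop PSC elects $B$.

Suppose instead that $B$ wins in $Q$. By later-no-help, $B$ wins in $Q|B$, which consists of bullet votes. Some $C_i$ loses in $Q|B$. Delete the ballots of all the other losers. By ILVB, $C_i$ still loses. The remaining ballots belong to $C_i$ and the $k$ winners. Each of these candidates has at most $2k+3$ ballots and $B$ has fewer, so fewer than $(k+1)(2k+3)$ ballots remain, and Droop PSC elects $C_i$. Both cases give a contradiction.
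\end{proof}

The proof uses PSC only with $\ell=1$, where rounding the quota makes no difference. To measure the size of the conflict, we refine the thresholds of \cite{J18} by the size of the slate.

\begin{definition}
Let $1\le\ell\le\min(t,k)$ and $m\ge t+k+1-\ell$. The \textbf{threshold} $\pi(t,\ell)$ of a voting method is the supremum of $N(T)/V$ over all profiles $P$ and slates $T$ with $|T|=t$ and $|W(P)\cap T|<\ell$.
\end{definition}

Solid support above the threshold guarantees the slate $\ell$ seats. If $m<t+k+1-\ell$, the slate has so few rivals that it receives $\ell$ seats automatically. Droop PSC says that $\pi(t,\ell)\le\ell/(k+1)$ however large $t$ is.

The main step in our lower bound is to show that $k$ nearly tied leaders win as soon as their lead in first-place votes passes a margin which does not depend on the size of the electorate. This holds no matter how many ballots could be transferred to their rivals.

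Call a candidate \emph{open} in a profile if some ballot ranks that candidate and then ranks someone else, and \emph{closed} otherwise. A ballot which ranks a closed candidate first is a bullet vote. Adding or deleting bullet votes does not change which candidates are open. If $B$ is open in $P$, then $P|B$ has the same first-place votes as $P$ and fewer open candidates. For a set $L$ of $k$ candidates, put
\[\mu=\min_{C\in L}v(C),\qquad \nu=\max_{C\notin L}v(C),\qquad s=1+\sum_{C\in L}\bigl(v(C)-\mu\bigr).\]
We call $\mu-\nu$ the \emph{lead} of $L$ and $s$ its \emph{spread}. Finally, define
\[K_0=1,\qquad K_j=2K_{j-1}+(k-1)K_{j-1}^2\quad(j\ge1).\]

\begin{prop}\label{leaders}
Suppose a voting method satisfies later-no-help, later-no-harm, the quota criterion, and ILVB. If $P$ has at most $j$ open candidates, and $L$ is a set of $k$ candidates whose lead is at least $K_j$ times its spread, then $W(P)=L$.
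\end{prop}

\begin{proof}
We use induction on $j$. First note that every open member $C$ of $L$ wins. This is vacuous for $j=0$. For $j\ge1$, the induction hypothesis and $K_j\ge K_{j-1}$ show that $C$ wins in $P|C$, and so $C$ wins in $P$ by later-no-harm. Now suppose that some $C\in L$ loses, so that $C$ is closed.

\emph{Case 1: every candidate outside $L$ is closed.} This case includes $j=0$. All losers are closed, so every ballot which ranks a loser first is a bullet vote. Delete all such ballots except those for $C$. By ILVB, $C$ still loses. Each remaining ballot ranks one of the $k+1$ members of $W(P)\cup\{C\}$ first. The $k$ largest first-place totals in $P$ are those of $L$, and the next largest is $\nu$. Since $\mu-\nu\ge s$, the number of remaining ballots is at most
\[k\mu+(s-1)+\nu<(k+1)\mu\le(k+1)v(C).\]
The quota criterion elects $C$, a contradiction.

\emph{Case 2: some $B\notin L$ is open.} Then $j\ge1$. Write $K=K_{j-1}$ and $b=\mu-Ks$, and note that $b\ge\nu\ge v(B)$. Form $P_1$ by adding $b-v(B)$ bullet votes for $B$ to $P$. In $P_1|B$, which has at most $j-1$ open candidates, $L$ has lead $Ks$ and spread $s$. By induction $B$ loses in $P_1|B$, and by later-no-help $B$ loses in $P_1$. Hence ILVB gives $W(P_1)=W(P)$, so $C$ loses in $P_1$.

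Form $P_2$ by deleting from $P_1$ all ballots which rank $C$ first. These are bullet votes for a loser, so $W(P_2)=W(P_1)$ and $B$ loses in $P_2$.

On the other hand, consider $L'=(L\setminus\{C\})\cup\{B\}$ in $P_2|B$. Its smallest first-place total is $b$, so its spread $s'$ satisfies
\[s'\le s+(k-1)Ks=\bigl(1+(k-1)K\bigr)s.\]
No candidate outside $L'$ has more than $\nu$ first-place votes, so the lead of $L'$ is at least
\[b-\nu\ge(K_j-K)s=K\bigl(1+(k-1)K\bigr)s\ge Ks'.\]
Since $P_2|B$ has at most $j-1$ open candidates, induction gives $W(P_2|B)=L'$. By later-no-harm $B$ wins in $P_2$, a contradiction.
\end{proof}

For one seat, the spread is always $1$ and $K_j=2^j$, so such a method elects any candidate who leads by $2^m$ first-place votes. If its outcome is also unchanged when the whole profile is replicated, then it is the plurality rule apart from the breaking of ties. For any number of seats we obtain the following bound.

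\begin{prop}\label{lower}
(Thresholds - lower bound) Let $1\le\ell\le\min(t,k)$ and $m\ge t+k+1-\ell$. Every voting method which satisfies later-no-help, later-no-harm, the quota criterion, and ILVB has
\[\pi(t,\ell)\ge\frac{t}{t+k+1-\ell}.\]
\end{prop}

\begin{proof}
Choose a slate $T=\{A_1,\dots,A_t\}$ and further candidates $C_1,\dots,C_{k+1-\ell}$. Let
\[L=\{A_1,\dots,A_{\ell-1},C_1,\dots,C_{k+1-\ell}\},\]
and let $n>K_t$. Give each member of $L$ exactly $n$ first-place votes, give each of $A_\ell,\dots,A_t$ exactly $n-K_t$, and give any other candidates none. Let the ballots which begin with a member of $T$ rank precisely the members of $T$, and let the other ballots be bullet votes.

At most $t$ candidates are open, and $L$ has lead $K_t$ and spread $1$. By Proposition \ref{leaders} the committee is $L$, so $T$ receives only $\ell-1$ seats. Its share of solid support is
\[\frac{N(T)}{V}=\frac{tn-(t-\ell+1)K_t}{(t+k+1-\ell)n-(t-\ell+1)K_t},\]
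which tends to $t/(t+k+1-\ell)$ as $n\to\infty$.
\end{proof}

For fixed $k$ and $\ell$ the bound tends to $1$ as $t$ grows. Thus, given enough candidates, every such method sometimes denies a single seat to a solid coalition of 99\% of the voters. Taking $t=3$ and $\ell=1$ shows that these methods fail PSC even for the Hare quota $V/k$, provided $k\ge2$ and $m\ge k+3$.

We finish by showing that Proposition \ref{lower} is sharp. The case $t=\ell$ of the threshold below is known; see Janson \cite[Section 16]{J16}, who also observes that the method fails PSC.

\begin{prop}\label{upper}
(Thresholds - Phragm\'en) Phragm\'en's ordered method satisfies later-no-help, later-no-harm, the quota criterion, and ILVB. For all $1\le\ell\le\min(t,k)$ and $m\ge t+k+1-\ell$, it has
\[\pi(t,\ell)=\frac{t}{t+k+1-\ell}.\]
\end{prop}

\begin{proof}
The method is a count, so it satisfies later-no-help and later-no-harm by Proposition \ref{blind}.

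Consider ILVB. If fewer than $k$ candidates appear on the ballots, they all win and there is nothing to delete. Otherwise, until the last seat is filled, a ballot which ranks only losers pays only into a loser's account. After some such ballots are deleted, induction over the successive elections shows that the remaining ballots make the same payments as before. Each winner's account reaches $1$ at the same time, and no loser's account reaches $1$ sooner. Since ties are broken in a fixed order, the committee is unchanged.

Now let $T$ be a slate of size $t$ with $N(T)>0$ which wins fewer than $\ell$ seats. Let the payments and elections continue after the $k$th seat is filled. As long as some member of $T$ is unelected, every ballot solid for $T$ pays into the accounts of $T$, and these accounts hold at most $t$ in total. Hence the last member of $T$ is elected at a time $\tau\le t/N(T)$. Since $\ell\le t$, some member of $T$ is a loser, so all $k$ winners have been elected by time $\tau$. At least $k+1-\ell$ of them lie outside $T$. The total paid by time $\tau$ is at most $V\tau$, and therefore
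\[t+k+1-\ell\le V\tau\le\frac{Vt}{N(T)}.\]
This gives $\pi(t,\ell)\le t/(t+k+1-\ell)$. The case $t=\ell=1$ is the quota criterion, and Proposition \ref{lower} then gives equality.
\end{proof}

It follows that the condition $m\ge k+2$ in Proposition \ref{impossible} is also sharp. When $m=k+1$, a slate with more than $\ell$ members always receives $\ell$ seats, and $\pi(\ell,\ell)=\ell/(k+1)$, so Phragm\'en's ordered method satisfies Droop PSC.

\section{Conclusion}\label{conclusion}

The ILVB violations found in \cite{GJM} cannot be removed by a better quota, transfer formula, or elimination order. With at least two losers they occur under every method satisfying Droop PSC and later-no-help, and with enough candidates every Droop proportional count has a violation involving at least $k-1$ seats. A designer who wants ILVB can keep Droop PSC by giving up later-no-help, as Solid Coalition Refinement must. A designer who instead keeps later-no-help, later-no-harm, and the quota criterion can offer solid coalitions no better thresholds than Phragm\'en's ordered method does.

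Several questions remain. We do not know whether every Droop proportional count has an ILVB violation which changes all $k$ seats when $k\ge2$. For IWVB$^*$, we do not know the best constant in Proposition \ref{worst_IWVB}, whether the plurality criterion is needed, or what happens for $2\le k\le5$, a range which includes the usual Scottish wards. It would also be useful to find the best thresholds when only one of later-no-help and later-no-harm is required. Finally, our results concern the worst case, and they leave room for a count whose violations are rarer in real elections than those of Scottish or Meek STV.

\end{document}
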